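# A Sharp Threshold for Inconsistent Mirror Maps in Policy Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Policy mirror descent with function approximation trains an actor toward a target, and in practice removes only part of the training loss before the target moves. We determine how large that part must be, for bounded actor outputs and small step sizes. To a smooth mirror map and actor loss we attach an inconsistency number $\kappa\ge1$, which equals one for on-policy Dual Approximation Policy Optimization (DAPO). If every update removes a fraction $\delta>\big(\frac{\kappa-1}{\kappa+1}\big)^2$ of the loss, then the method converges linearly to the optimal regularized value, for any parametrization. For every $\delta$ below this threshold, there is an MDP in which gradient descent on a fully expressive actor, with an exact critic, removes that fraction at every iteration and cycles forever far from the optimum. This answers, in the small-step regime, a question of Xiong, Fazel and Xiao on the effect of inconsistent mirror maps.

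## 1 Introduction

Many successful reinforcement learning algorithms descend from the policy gradient theorem (Sutton et al., 1999) and the natural policy gradient (Kakade, 2001). Policy mirror descent (PMD) gives them a common description: move the policy in a dual space determined by a mirror map, then fit an actor to the result. Soft Actor-Critic (SAC) (Haarnoja et al., 2018) and Mirror Descent Policy Optimization (MDPO) (Tomar et al., 2020) both have this form.

The theory of PMD is well developed when the fit is accurate. Linear convergence is known for tabular policies (Xiao, 2022; Lan, 2023). It extends, up to an error floor, to log-linear policies (Yuan et al., 2023) and to general actors. For the latter, Approximate Mirror Policy Optimization (AMPO) of Alfano et al. (2023) fits the target by least squares, whatever the mirror map. DAPO, proposed by Xiong et al. (2024), fits it in the dual Bregman divergence of the mirror map.

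These guarantees do not explain why the choice of loss should matter, since both methods converge when the fitting error is small. Xiong et al. argue that consistency between the loss and the mirror map becomes important when the actor takes only a few gradient steps. Their experiments support this view, and they leave open the problem of characterizing the effect of inconsistent mirror maps.

In this paper, we give an exact characterization for small steps and bounded outputs. Let $\kappa$ be the condition number of the curvature of the loss relative to that of the dual mirror map, and let $\delta$ be the fraction of the loss that each actor update removes. Convergence is governed by
$$\delta^\star=\Big(\frac{\kappa-1}{\kappa+1}\Big)^2 .$$

- **If $\delta>\delta^\star$, the method converges linearly** (Theorem 4.1). The parametrization and the optimizer are arbitrary, and only the optimal policy's states need to be covered. The loss that is left over creates no error floor.
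- **If $\delta<\delta^\star$, the method can cycle forever** (Theorem 4.3). This happens for plain gradient descent, with any prescribed number of steps per iteration, from an open set of initial parameters.
- **One gradient step per iteration is enough if $(\sqrt\chi-1)(\sqrt\kappa-1)<2$**, where $\chi$ is the condition number of the actor. It can fail if the inequality is reversed (Theorem 4.5).

For DAPO, $\delta^\star=0$. For AMPO with softmax policies, $1-\delta^\star$ is exponentially small in the range of the logits.

The value of $\delta^\star$ comes from the Kantorovich inequality. The main work is to show that no other argument can lower it. One step that worsens the policy does not show this, and in contextual bandits every Bregman loss converges for every $\delta>0$. We construct a closed loop of policies along which the actor always appears to make progress. Its main ingredient is a random walk that simulates one softmax decision by many small decisions in an arbitrary mirror geometry.

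## 2 Preliminaries

### 2.1 Markov Decision Processes

Consider an MDP $(\mathcal S,\mathcal A,\mathcal P,c,\gamma)$ with finite state and action sets, $|\mathcal A|\ge2$, costs in $[0,c_{\max}]$, discount $\gamma\in[0,1)$ and initial distribution $\rho$. As in SAC, we regularize by the mirror map $\Phi$, with strength $\tau>0$:
$$V^\pi_s=\mathbb E\Big[\sum_{t\ge0}\gamma^t\big(c(s_t,a_t)+\tau\Phi(\pi_{s_t})\big)\,\Big|\,s_0=s\Big],\qquad q^\pi_{s,a}=c(s,a)+\gamma\,\mathbb E_{s'\sim\mathcal P(s,a)}V^\pi_{s'} .$$
The goal is to minimize $V^\pi_\rho=\mathbb E_{s\sim\rho}V^\pi_s$. The optimal value is the unique solution of $V^\star_s=\min_{p\in\Delta(\mathcal A)}\{\langle q^\star_s,p\rangle+\tau\Phi(p)\}$, and the minimizers form an optimal policy $\pi^\star$ (Geist et al., 2019).

The state-visitation distribution is $d^\pi_s=(1-\gamma)\sum_t\gamma^t\,\mathbb P(s_t=s)$, with $s_0\sim\rho$. We write $d^\star=d^{\pi^\star}$. A state $s$ is *reachable* if $d^\pi_s>0$ for some $\pi$.

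### 2.2 Mirror Descent

Let $\Phi$ be a closed convex function whose domain lies in $\Delta(\mathcal A)$ and contains its relative interior. Let $\Phi^*$ be its conjugate. Adding a constant to a dual vector does not change the policy, so we work in
$$E=\Big\{x\in\mathbb R^{\mathcal A}:\sum_ax_a=0\Big\}.$$
We write $|\cdot|$ for the Euclidean norm and $\bar v$ for the orthogonal projection of $v$ onto $E$.

We assume that $\Phi^*$ is smooth ($C^\infty$) and that $H(x)=\nabla^2\Phi^*(x)$ is positive definite on $E$. Then $\pi(x)=\nabla\Phi^*(x)$ is a distribution with full support. The assumption holds for the negative entropy, where $\pi(x)$ is the softmax, for Tsallis entropies of index in $(0,1)$, and for the log-barrier. The primal and dual Bregman divergences are
$$D_\Phi(p,\pi(x))=\Phi(p)+\Phi^*(x)-\langle x,p\rangle,\qquad D_{\Phi^*}(y,x)=\Phi^*(y)-\Phi^*(x)-\langle\pi(x),y-x\rangle .$$
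By conjugacy, $D_{\Phi^*}(y,x)=D_\Phi(\pi(x),\pi(y))$, and
$$\min_p\big\{\langle w,p-\pi(x)\rangle+\tau D_\Phi(p,\pi(x))\big\}=-\tau D_{\Phi^*}(x-w/\tau,\,x),\tag{1}$$
with minimizer $\pi(x-w/\tau)$.

A vector of *outputs* $f\in E^{\mathcal S}$ defines the policy $s\mapsto\pi(f_s)$, whose quantities we denote by $V^f,q^f,d^f$. Its *residual* is
$$r_s(f)=\bar q^f_s+\tau f_s .$$
Exact PMD with step size $\eta$ replaces $f$ by $f-\eta r(f)$.

## 3 Policy Optimization with a General Actor Loss

An *actor* is a map $\theta\mapsto f^\theta\in E^{\mathcal S}$. An *actor loss* is a smooth function $\ell:E\times E\to[0,\infty)$ that vanishes exactly on the diagonal and whose curvature $G(x)=\nabla^2_f\,\ell(x,f)|_{f=x}$ is positive definite.

> **Algorithm 1 (PMD with actor loss $\ell$).** For $k=0,1,\dots$, with current outputs $f^{(k)}=f^{\theta^{(k)}}$:
>
> 1. Compute an estimate $\hat q^{(k)}$ of $q^{(k)}$, and let $\hat r^{(k)}$ be the corresponding residual.
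> 2. Choose a training distribution $\nu^{(k)}$ and form $L_k(f)=\mathbb E_{s\sim\nu^{(k)}}\big[\ell\big(f^{(k)}_s-\eta\hat r^{(k)}_s,\ f_s\big)\big]$.
> 3. Obtain $\theta^{(k+1)}$ by reducing $L_k(f^\theta)$.

Fix a compact convex set $F\subset E$ with nonempty interior, which will contain the outputs. Fix also $R\ge1$, which will bound the distortion of the training distribution. On-policy training has $R=1$.

**Definition 3.1.** Let $\lambda_{\min}$ and $\lambda_{\max}$ be the extreme values of $\langle u,G(x)u\rangle/\langle u,H(x)u\rangle$ over $x\in F$ and $u\in E\setminus\{0\}$. The *inconsistency* and the *threshold* are
$$\kappa=R\,\frac{\lambda_{\max}}{\lambda_{\min}},\qquad \delta^\star=\Big(\frac{\kappa-1}{\kappa+1}\Big)^2 .$$

### 3.1 Instantiations

We take $R=1$ in these examples.

**DAPO.** Here $\ell=D_{\Phi^*}$, so $G=H$ and $\delta^\star=0$ for every mirror map. With the negative entropy, this is the reverse KL loss of MDPO.

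**A second mirror map.** If $\ell=D_\Psi$, then $G=\nabla^2\Psi$. Hence $\delta^\star=0$ if and only if, on $F$, the function $\Psi$ is a positive multiple of $\Phi^*$ plus an affine function. Up to scale, DAPO's loss is the only Bregman loss with zero threshold.

**AMPO.** In the form studied by Xiong et al. (2024), $\ell(y,f)=\frac12|y-f|^2$. Let $\Phi$ be the negative entropy and $F=\{x\in E:\max_ax_a-\min_ax_a\le b\}$. The quotient in Definition 3.1 equals $|\mathcal A|$ at $x=0$. Lowering one logit by $b$, and taking $u$ in that direction, gives
$$\kappa\ge e^b\Big(\frac{|\mathcal A|-1+e^{-b}}{|\mathcal A|}\Big)^2\ge\frac{e^b}4,\qquad\text{so}\qquad 1-\delta^\star\le16e^{-b}.$$
With two actions, $\kappa=\cosh^2(b/2)$. If action probabilities may fall to $0.01$, then $\delta^\star\approx0.85$. If they may fall to $0.001$, then $\delta^\star\approx0.98$.

## 4 Convergence Analysis

### 4.1 Convergence above the Threshold

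We use three assumptions, each required at every iteration $k$.

**(A1)** The actor removes a fraction $\delta\in(0,1]$ of its loss, up to a slack:
$$L_k(f^{(k+1)})\le(1-\delta)L_k(f^{(k)})+\eta^2\epsilon_{\rm actor}.$$
The critic satisfies $\mathbb E_{s\sim d^{(k)}}|\hat q^{(k)}_s-q^{(k)}_s|^2\le\epsilon_{\rm critic}$ and $\|\hat q^{(k)}-q^{(k)}\|_\infty\le(c_{\max}+\tau)/(1-\gamma)$.

**(A2)** We have $\|d^\star/d^{(k)}\|_\infty\le\vartheta$, and $\nu^{(k)}_s\propto\omega^{(k)}_sd^{(k)}_s$ for some weights $\omega^{(k)}_s\in[1,R]$.

**(A3)** The outputs satisfy $f^{(k)}_s\in F$ for all $s$.

Taking $\delta=1$ in (A1) gives the customary assumption of a small absolute error. For small $\delta$, nearly all of the loss may remain after each update. The coverage condition in (A2) holds with $\vartheta=\|d^\star/\rho\|_\infty/(1-\gamma)$. Assumption (A3) takes the place of the bounded policy ratios of Xiong et al. (2024), and it can be enforced by bounding the actor's last layer.

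**Theorem 4.1 (Linear Convergence above the Threshold).** *There is a constant $C$, depending only on $\Phi,\ell,F,R$, with the following property. Suppose that (A1)–(A3) hold, that $\bar\delta:=\delta-\delta^\star>0$, and that*
$$0<\eta\le\frac{\bar\delta(1-\gamma)^2}{C(c_{\max}+\tau)}.$$
*Then, for every $K$,*
$$V^{(K)}_\rho-V^\star_\rho\le\Big(1-\frac{\bar\delta\eta\tau}{C\vartheta}\Big)^K\big(V^{(0)}_\rho-V^\star_\rho\big)+\frac{C\vartheta}{\bar\delta\tau(1-\gamma)}\Big(\epsilon_{\rm actor}+\frac{\epsilon_{\rm critic}}{\bar\delta}\Big).$$

The proof is in Appendix B.

**Remark 4.2.** The constant $C$ does not depend on the number of states or on the actor. It does grow with $F$, in particular through the inverse of the smallest action probability. The proof is linear in $L_k(f^{(k+1)})$, so if a stochastic optimizer satisfies the actor condition in conditional expectation, the conclusion holds in expectation.

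### 4.2 Cycles below the Threshold

A *gradient step* means $\theta\leftarrow\theta-\nabla_\theta L_k(f^\theta)$. Any other constant learning rate can be absorbed into the scale of $\theta$.

**Theorem 4.3 (Cycles below the Threshold).** *Fix any $\Phi,\ell,F,R$. Let $0<\delta<\delta^\star$, $\tau>0$ and $m\ge1$. There exist an MDP, a rule for the training distributions, a smooth actor and a nonempty open set $\Theta_0$ of parameters such that:*

1. *The optimal policy has its outputs in $F$. The actor maps onto $E^{\mathcal S}$, and its Jacobian is surjective everywhere.*
2. *Run Algorithm 1 from any point of $\Theta_0$, with an exact critic, $m$ gradient steps per iteration and any sufficiently small $\eta$. Then (A1)–(A3) hold with $\epsilon_{\rm actor}=\epsilon_{\rm critic}=0$ and a finite $\vartheta$, and yet*
$$V^{(k)}_\rho-V^\star_\rho\ge c_{\max}/5\qquad\text{for all }k .$$

The proof is in Appendices C and D. The mechanism involves two decisions. The first is whether to enter a second stage, and the second determines whether that stage is cheap or expensive. The policy repeats four moves:

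1. It learns to enter while the second stage is cheap.
2. The second stage deteriorates.
3. It learns to stay out.
4. The second stage recovers while it is rarely visited.

The value gained in moves 1 and 3 equals the value lost in move 2. An inconsistent loss can weight the gain $\kappa$ times as heavily as the setback. When many copies run out of phase, the cosine between the motion and the PMD direction approaches $(\kappa-1)/(\kappa+1)$ at all times.

**Remark 4.4 (The threshold is a sequential effect).** Let $\gamma=0$, $R=1$ and $\ell=D_\Psi$. Suppose that (A1) and (A3) hold with zero errors, and that $\beta=\eta\tau\le1$. The target is then $(1-\beta)f^{(k)}+\beta f^\star$, where $f^\star$ denotes the optimal outputs. Since $D_\Psi(y,f')-D_\Psi(y,f)$ is affine in $y$,
$$\beta\,\mathbb E_\rho\big[D_\Psi(f^\star_s,f^{(k+1)}_s)-D_\Psi(f^\star_s,f^{(k)}_s)\big]\le L_k(f^{(k+1)})-L_k(f^{(k)})\le-\delta L_k(f^{(k)}).$$
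Moreover, $L_k(f^{(k)})$ is at least a constant times $\beta^2\,\mathbb E_\rho D_\Psi(f^\star_s,f^{(k)}_s)$. So in contextual bandits every $\delta>0$ gives linear convergence, whatever $\kappa$ is.

### 4.3 The Number of Gradient Steps

Suppose that all states are reachable. Given outputs $f$ and a training distribution $\nu$, define
$$\langle v,w\rangle_f=\sum_s\nu_s\langle v_s,G(f_s)w_s\rangle,\tag{2}$$
with norm $|\cdot|_f$. Let $J$ be the Jacobian of the actor. Let $J^*$ be its adjoint with respect to (2) and the Euclidean inner product on parameters.

We call a run *$\chi$-conditioned* if, at every iterate, the eigenvalues of $JJ^*$ lie in $[\frac2{1+\chi},\frac{2\chi}{1+\chi}]$. This normalization corresponds to the classical optimal learning rate for condition number $\chi$. We also require a bound, independent of $k$ and $\eta$, on the first two derivatives of the actor within distance one of the iterates.

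**Theorem 4.5 (Gradient Steps per Iteration).** *Consider Algorithm 1 with an exact critic and $m$ gradient steps per iteration.*

*(a) If $\big(\frac{\chi-1}{\chi+1}\big)^m<\frac{2\sqrt\kappa}{1+\kappa}$, then for sufficiently small $\eta$, every $\chi$-conditioned run satisfying (A2) and (A3) converges linearly to $V^\star_\rho$. For $m=1$, this condition reads*
$$(\sqrt\chi-1)(\sqrt\kappa-1)<2 .$$

*(b) If $m=1$ and $(\sqrt\chi-1)(\sqrt\kappa-1)>2$, then there are an MDP, a rule for the training distributions, a smooth actor and an open set of initial parameters for which the following holds. For sufficiently small $\eta$, every run is $\chi$-conditioned, satisfies (A2) and (A3), and has $V^{(k)}_\rho-V^\star_\rho\ge c_{\max}/5$ for all $k$.*

The proof is in Appendix D. Part (a) applies whenever $m>\frac\chi4\log\kappa$. Thus on-policy DAPO needs only one step, however large $\chi$ is. By part (b), one-step AMPO can fail for any $\chi>1$ once the range of the logits is large enough.

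## 5 Conclusions

An inconsistent actor loss must be reduced by a definite fraction at each iteration to guarantee convergence, and that fraction is $((\kappa-1)/(\kappa+1))^2$. This gives a precise sense in which the dual Bregman divergence is the right loss for a partially trained actor.

The threshold is a worst case over MDPs and actors, and our counterexamples use discount factors close to one. We have not determined the threshold for a fixed horizon, the behavior at $\delta=\delta^\star$, or what happens with large steps or unbounded outputs.

## Appendix A. Related Work

**PMD with function approximation.** Agarwal et al. (2021), Yuan et al. (2023), Alfano et al. (2023), Asad et al. (2024) and Xiong et al. (2024) bound suboptimality in terms of an absolute fitting error. Sherman et al. (2025) treat convex policy classes under gradient dominance. They introduced smoothness of the value in the norm of the current visitation distribution, and Lemma B.1(a) is a regularized version of their idea. Lemma B.1(b) is a gradient domination bound of the kind used by Mei et al. (2020).

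**Partially trained actors.** Vaswani et al. (2022) prove monotone improvement for partially optimized consistent surrogates. Zorba and Valko (2026) obtain an $O(K^{-1/5})$ rate, up to approximation errors, for one reverse KL step per iteration with continuous actions. Brukhim et al. (2022) use a multiplicative weak-learning condition and aggregate the weak policies. Schlisselberg et al. (2025) study absolute subproblem errors in online mirror descent.

**Mismatched losses.** The idea that a regression should match the geometry of the policy goes back to compatible function approximation (Sutton et al., 1999; Kakade, 2001). Ghosh et al. (2020) and Chan et al. (2022) study how the choice of projection affects policy improvement. Nota and Thomas (2020) and Li et al. (2026) exhibit failures caused by the weighting of states. We know of no earlier matching upper and lower bounds on the training accuracy required by a general pair of mirror map and loss.

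**Other related work.** The scalar inequality in Lemma B.2 is the usual route to the inequality of Kantorovich (1948). The condition $(\sqrt\chi-1)(\sqrt\kappa-1)<2$ also governs positivity of symmetrized products of positive definite matrices (Strang, 1962). The walk in Appendix C is a Doob transform of the simple random walk.

## Appendix B. Convergence above the Threshold

In this appendix, $C$ denotes constants that depend only on $\Phi,\ell,F,R$. Put $q_{\max}=(c_{\max}+\tau)/(1-\gamma)$. For $f\in F^{\mathcal S}$, all action probabilities are at least $1/C$, and $|V^f_s|$ and $|r_s(f)|$ are at most $Cq_{\max}$.

### B.1 Technical Lemmas

**Lemma B.1.** *Let $f,f'\in F^{\mathcal S}$, and put $v=f'-f$, $d=d^f$ and $r=r(f)$. Then*

*(a)* $\displaystyle(1-\gamma)(V^{f'}_\rho-V^f_\rho)\le\mathbb E_d\Big[\langle r_s,H(f_s)v_s\rangle+\frac{Cq_{\max}}{1-\gamma}|v_s|^2\Big]$;

*(b)* $\displaystyle(1-\gamma)(V^f_\rho-V^\star_\rho)\le\frac C\tau\Big\|\frac{d^\star}d\Big\|_\infty\mathbb E_d|r_s|^2$.

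*Proof.* Let $\pi$ be the policy of $f$ and let $\pi'$ be another policy. Denote their transition matrices by $P$ and $P'$. Subtracting the Bellman equations shows that $W=V^{\pi'}-V^\pi$ satisfies
$$W=g+\gamma P'W,\qquad g_s=\langle r_s,\pi'_s-\pi_s\rangle+\tau D_\Phi(\pi'_s,\pi_s).\tag{3}$$

(a) Let $\pi'$ be the policy of $f'$. By (3), $W=(I-\gamma P)^{-1}\tilde g$, where $\tilde g=g+\gamma(P'-P)W$. Hence $(1-\gamma)W_\rho=\mathbb E_d\tilde g_s$. Taylor expansion gives
$$g_s\le\langle r_s,H(f_s)v_s\rangle+Cq_{\max}|v_s|^2,\qquad|\tilde g_s|\le Cq_{\max}|v_s| .$$

Let $\|\cdot\|_d$ be the $L^2(d)$ norm. Since $\gamma P^\top d\le d$, Jensen's inequality gives $\|\gamma PU\|_d\le\sqrt\gamma\,\|U\|_d$ for every $U$. Therefore
$$\|W\|_d\le\frac{\|\tilde g\|_d}{1-\sqrt\gamma}\le\frac{Cq_{\max}}{1-\gamma}\|v\|_d .$$
We also have $|\pi'_{s,a}-\pi_{s,a}|\le C|v_s|\pi_{s,a}$, so $|((P'-P)W)_s|\le C|v_s|(P|W|)_s$. By Cauchy–Schwarz, $\gamma\,\mathbb E_d|((P'-P)W)_s|\le C\|v\|_d\|W\|_d$. These bounds prove (a).

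(b) Take $\pi'=\pi^\star$. By (3) and (1),
$$(1-\gamma)(V^f_\rho-V^\star_\rho)=-\mathbb E_{d^\star}g_s\le\tau\,\mathbb E_{d^\star}D_{\Phi^*}(f_s-r_s/\tau,f_s).$$
It remains to use the bound
$$D_{\Phi^*}(x+w,x)\le C|w|^2\qquad(x\in F,\ w\in E).\tag{4}$$
For $|w|\le1$ this is Taylor's theorem. For $|w|>1$ it holds because $\Phi^*$ is 1-Lipschitz. ∎

The next lemma does not require $f$ to be close to $x$. This matters because (A1) controls only an average over states.

**Lemma B.2.** *There are constants $\Lambda>0$ and $C_0\ge1$ such that, for all $x,f\in F$, $\omega\in[1,R]$, $0<\zeta\le1/C_0$ and $e\in E$ with $|e|\le\zeta$,*
$$\langle e,H(x)(f-x)\rangle+\zeta|f-x|^2\le\Lambda\omega\big[\ell(x-e,f)-(1-\delta^\star-C_0\zeta)\,\ell(x-e,x)\big].$$

*Proof.* Put $\lambda_-=\lambda_{\min}$, $\lambda_+=R\lambda_{\max}$ and $\Lambda=(\lambda_-+\lambda_+)/(2\lambda_-\lambda_+)$. Then $1-\delta^\star=4\lambda_-\lambda_+/(\lambda_-+\lambda_+)^2$. For scalars $e,v$ and $\lambda\in[\lambda_-,\lambda_+]$, minimizing over $v$ gives
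$$\frac{\Lambda\lambda}2\big[(v+e)^2-(1-\delta^\star)e^2\big]-ev\ \ge\ \frac{(\lambda-\lambda_-)(\lambda_+-\lambda)}{\lambda(\lambda_-+\lambda_+)}\,e^2\ \ge\ 0 .$$
Diagonalizing $H(x)$ and $\omega G(x)$ simultaneously, we obtain for all $e,v\in E$
$$\langle e,H(x)v\rangle\le\frac{\Lambda\omega}2\big[\langle v+e,G(x)(v+e)\rangle-(1-\delta^\star)\langle e,G(x)e\rangle\big].\tag{5}$$

Now set $v=f-x$. Within distance one of $F$, we have $|y-f|^2/C\le\ell(y,f)\le C|y-f|^2$. Let $M\ge2$ be a constant to be chosen.

Suppose first that $|v|>M|e|$. The left side of the claim is at most $(C/M+\zeta)|v|^2$. The bracket on the right is at least $(1/(4C)-C/M^2)|v|^2$. So the claim holds once $M$ and $C_0$ are large enough. Fix such an $M$.

Suppose next that $|v|\le M|e|$. By Taylor expansion, $\ell(x-e,f)$ and $\ell(x-e,x)$ differ by $O(|e|^3)$ from one half of the respective quadratic forms in (5). These errors and the term $\zeta|v|^2$ are all at most $C\zeta\,\ell(x-e,x)$. The claim follows from (5) after enlarging $C_0$. ∎

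### B.2 Proof of Theorem 4.1

***Step 1.*** Fix $k$, drop its index from $r,\hat r,d,\omega,\nu$, and put $v=f^{(k+1)}-f^{(k)}$ and $\zeta=\bar\delta/(2C_0)$. The step-size condition ensures that $\eta|\hat r_s|\le\zeta$, and that $\eta$ times the coefficient of $|v_s|^2$ in Lemma B.1(a) is at most $\zeta/2$. By Young's inequality,
$$\eta\langle r_s-\hat r_s,H(f^{(k)}_s)v_s\rangle\le\frac\zeta2|v_s|^2+\frac{C\eta^2}\zeta|r_s-\hat r_s|^2 .$$
Hence Lemma B.1(a) gives
$$\eta(1-\gamma)\big(V^{(k+1)}_\rho-V^{(k)}_\rho\big)\le\mathbb E_d\big[\langle\eta\hat r_s,H(f^{(k)}_s)v_s\rangle+\zeta|v_s|^2\big]+C\eta^2\epsilon_{\rm critic}/\bar\delta .$$

Write $\omega_sd_s=Z\nu_s$, where $Z\in[1,R]$. By Lemma B.2 with $e=\eta\hat r_s$, and then by (A1), the expectation is at most
$$\Lambda Z\Big[L_k(f^{(k+1)})-\Big(1-\delta^\star-\frac{\bar\delta}2\Big)L_k(f^{(k)})\Big]\le\Lambda Z\Big[-\frac{\bar\delta}2L_k(f^{(k)})+\eta^2\epsilon_{\rm actor}\Big].$$
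Moreover, $L_k(f^{(k)})\ge\eta^2\,\mathbb E_d|\hat r_s|^2/C$ and $\mathbb E_d|\hat r_s|^2\ge\frac12\mathbb E_d|r_s|^2-\epsilon_{\rm critic}$. With $\epsilon=\epsilon_{\rm actor}+\epsilon_{\rm critic}/\bar\delta$, we conclude that
$$(1-\gamma)\big(V^{(k+1)}_\rho-V^{(k)}_\rho\big)\le-\frac{\bar\delta\eta}C\,\mathbb E_d|r_s|^2+C\eta\epsilon .$$

***Step 2.*** Lemma B.1(b) and (A2) turn this into
$$V^{(k+1)}_\rho-V^\star_\rho\le\Big(1-\frac{\bar\delta\eta\tau}{C\vartheta}\Big)\big(V^{(k)}_\rho-V^\star_\rho\big)+\frac{C\eta\epsilon}{1-\gamma}.$$
Iterating and summing the geometric series proves the theorem. ∎

## Appendix C. A Closed Loop of Apparent Progress

**Lemma C.1 (Loop Lemma).** *Let $0<\delta<\delta^\star$ and $\tau>0$. There are an MDP with all states reachable, weights $\omega_s\in\{1,R\}$ and a smooth periodic curve $\varphi:\mathbb R\to(\operatorname{int}F)^{\mathcal S}$ with the following properties. The optimal policy has its outputs in $F$. With $\nu_s\propto\omega_sd^f_s$ in (2), every point $f=\varphi(t)$ satisfies*
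$$-\langle r(f),\varphi'(t)\rangle_f>\sqrt\delta\,|r(f)|_f\,|\varphi'(t)|_f,\qquad V^f_\rho-V^\star_\rho>c_{\max}/5 .\tag{6}$$

*Proof.* Multiplying the costs and $\tau$ by a common factor preserves the statement, so we may take $\tau$ as small as we wish.

Choose $x_1,x_2\in\operatorname{int}F$ and $u_1,u_2\in E\setminus\{0\}$ whose quotients $\lambda_1,\lambda_2$ in Definition 3.1 are close to $\lambda_{\max}$ and $\lambda_{\min}$, respectively. We can arrange that $\kappa'=R\lambda_1/\lambda_2$ satisfies
$$\frac{\kappa'-1}{\kappa'+1}>\sqrt\delta .$$
Rescale the $u_j$ so that $\langle u_j,H(x_j)u_j\rangle=h$ for both $j$. Take $h>0$ small enough that $|u_{j,a}-\langle u_j,\pi(x_j)\rangle|\le\frac14$ for all $j$ and $a$.

We choose the remaining objects in this order: a planar loop, a number $N$ of copies, $\tau$, a corridor length $n$, and $\gamma$.

***Step 1: a planar loop.*** Let $p_1$ be the probability of entering the second stage, where staying out costs $\frac12$. Let $p_2$ be the probability of paying $1$ in the second stage, where the alternative costs $0$. The cost differences at the two decisions are $D_1=p_2-\frac12$ and $D_2=1$, and the expected cost is $\frac12+p_1D_1$. With weights $w_1=\kappa'$ and $w_2=p_1$, define along a curve $(p_1(t),p_2(t))$
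$$I_{rr}=\sum_jw_jp_j(1-p_j)D_j^2,\qquad I_{vv}=\sum_j\frac{w_j\dot p_j^2}{p_j(1-p_j)},\qquad I_{rv}=\sum_jw_jD_j\dot p_j .$$

Traverse the boundary of $[\alpha,1-\alpha]^2$ counterclockwise. On the two sides where $p_1$ moves, let $\dot p_1=-p_1(1-p_1)D_1$. On the other two, let $|\dot p_2|=p_2(1-p_2)$. The period is $T=O(\log(1/\alpha))$, and direct integration gives
$$\oint I_{rv}=-(\kappa'-1)(1-2\alpha)^2,\qquad\oint I_{vv}=\kappa'(1-2\alpha)^2+(1-2\alpha).$$
The moving coordinate contributes equally to $I_{rr}$ and $I_{vv}$. The resting coordinate contributes $O(\alpha)$ to $I_{rr}$. So $\oint I_{rr}=\oint I_{vv}+O(\alpha\log(1/\alpha))$. By symmetry, $\oint p_1D_1=0$.

Fix a sufficiently small $\alpha\le0.01$. Writing $[\cdot]$ for the average over a period, we then have
$$-[I_{rv}]>\sqrt{\delta\,[I_{rr}]\,[I_{vv}]},\qquad\big[\tfrac12+p_1D_1\big]>0.45 .\tag{7}$$

Mollify the loop in $t$. The mollified loops stay in the square and converge uniformly, and their derivatives converge boundedly almost everywhere. We may therefore fix a smooth loop that satisfies (7).

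Riemann sums of a continuous periodic function converge uniformly in their offset. Hence, for a large fixed $N$, (7) holds for every $t$ when $[\cdot]$ denotes the average over the times $t+lT/N$, $0\le l<N$.

***Step 2: the MDP.*** The MDP is a disjoint union of $N$ copies of the following one. For $j=1,2$ there is a *corridor* with states $i=-n+1,\dots,n-1$. In corridor $j$, action $a$ moves from $i$ to $i+1$ with probability
$$\tfrac12+u_{j,a}-\langle u_j,\pi(x_j)\rangle\in\big[\tfrac14,\tfrac34\big],$$
and otherwise to $i-1$. The positions $\pm n$ are exits:

| | Exit $-n$ | Exit $+n$ |
|---|---|---|
| Corridor 1 | terminal state with $c_s=\frac12$ | state $0$ of corridor 2 |
| Corridor 2 | terminal state with $c_s=0$ | terminal state with $c_s=1$ |

The terminal states lead to an absorbing state. All other states have $c_s=0$. The distribution $\rho$ is uniform over the $N$ copies of state $0$ of corridor 1.

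States of corridor 1 have type $j=1$ and weight $\omega_s=R$. All other states have type $j=2$ and weight $1$. At a state of type $j$, set
$$c(s,a)=c_s+\tau\big(\Phi^*(x_j)-x_{j,a}\big).$$
The regularized cost of playing a distribution $\pi_s$ there is $c_s+\tau D_\Phi(\pi_s,\pi(x_j))$. For small $\tau$ the costs lie in $[-\frac14,\frac54]$. At the end we add $\frac14$ to all of them. This gives $c_{\max}=\frac32$ and changes neither residuals nor suboptimality.

Outside the corridors we always use the output $x_2$, and the residual there is zero. At state $i$ of corridor $j$ we use an output of the form $x_j+\xi_iu_j$. The walk then moves right with probability $\frac12+b_j(\xi_i)$, where
$$b_j(\xi)=\langle u_j,\pi(x_j+\xi u_j)-\pi(x_j)\rangle=h\xi+O(\xi^2).$$
The residual at this state is
$$r_i=\big(\gamma(V_{i+1}-V_{i-1})+\tau\xi_i\big)u_j .\tag{8}$$

For $p\in[\alpha,1-\alpha]$, put $\psi_i=n+(2p-1)i\in[2\alpha n,2n]$. For large $n$, we can define $\xi_i=O(1/n)$, smoothly in $p$, by
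$$\tfrac12+b_j(\xi_i)=\frac{\psi_{i+1}}{2\psi_i}.\tag{9}$$
Define $\varphi(t)$ by using $p=p_j(t+lT/N)$ in corridor $j$ of copy $l$. For large $n$, all its outputs lie in $\operatorname{int}F$.

***Step 3: each corridor simulates one decision.*** We first compute at $\gamma=1$, replacing $\nu_s$ by $\omega_s$ times the expected number of visits to $s$. The first inequality in (6) does not depend on the normalization of $\nu$, and only corridor states contribute to it. In this step, implied constants are independent of $t$, $n$ and $\tau\le1$.

Under (9), the probability of a path is its probability for the simple random walk, multiplied by $\psi_{\rm end}/\psi_{\rm start}$. So the probability of leaving through $+n$ from $i$ is $p(n+i)/\psi_i$, which equals $p$ at $i=0$. Starting from $0$, the expected number of visits to $i$ is $\mu_i=(n-|i|)\psi_i/n$.

Put $\beta_i=n/\psi_i^2=O(1/n)$. The expected terminal cost contributes to $V_{i+1}-V_{i-1}$ the amount
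$$D_j\,\frac{4np(1-p)}{\psi_{i-1}\psi_{i+1}}=4p(1-p)D_j\beta_i+O(n^{-3}).$$

Next, let $U_i$ be the expected regularization cost from $i$ until the walk leaves the corridor. Each step costs $O(\tau/n^2)$. Thus $\psi_iU_i$ vanishes at $\pm n$ and has second differences $O(\tau/n)$. Its first differences are therefore $O(\tau)$, and its values are $O(\tau n)$. It follows that $U_i=O(\tau)$ and $U_{i+1}-U_{i-1}=O(\tau/n)$. The regularization cost of corridor 2 changes the right exit value of corridor 1 by $O(\tau)$, which also contributes $O(\tau/n)$ to $V_{i+1}-V_{i-1}$.

The derivative in $p$ of the right side of (9) is $\beta_i$. Together with (8), this gives
$$r_i=\Big(4p(1-p)D_j\beta_i+O\big(\tau/n+n^{-3}\big)\Big)u_j,\qquad\varphi'_i=\Big(\frac{\beta_i\dot p}h+O(n^{-2})\Big)u_j .$$
We also have $\langle u_j,G(x_j+\xi_iu_j)u_j\rangle=\lambda_jh+O(1/n)$ and $\sum_i\mu_i=O(n^2)$. Finally,
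$$\sum_i\mu_i\beta_i^2=\int_{-1}^1\frac{1-|z|}{(1+(2p-1)z)^3}\,dz+O(1/n)=\frac1{4p(1-p)}+O(1/n).$$

Corridor 2 is entered with probability $p_1$. Summing over corridors and copies, we obtain, up to errors $O(\tau+1/n)$,
$$|r|_f^2=4h\lambda_2[I_{rr}],\qquad|\varphi'|_f^2=\frac{\lambda_2}{4h}[I_{vv}],\qquad\langle r,\varphi'\rangle_f=\lambda_2[I_{rv}].$$
By (7), the first inequality in (6) holds for all $t$ when $\tau$ is small and $n$ is large.

Regularization costs are nonnegative, so the value along the loop exceeds $0.45$. The policy with $(p_1,p_2)=(1-\alpha,\alpha)$ in every copy has value at most $2\alpha+O(\tau)$. For small $\tau$, the difference exceeds $\frac13$, which is more than $c_{\max}/5$. Fix $\tau$ accordingly.

For fixed $n$, the discounted values of these policies converge to the undiscounted ones as $\gamma\to1$. Likewise, $d_s/(1-\gamma)$ converges to the expected number of visits at each corridor state. The convergence is uniform in $t$, because the absorption time has uniformly geometric tails. Hence (6) holds for all $\gamma$ close enough to one.

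***Step 4: the optimal policy.*** Regularized costs are nonnegative, and always using the output $x_j$ costs at most one. So $0\le V^\star\le1$. Outside the corridors, the optimal output is $x_2$.

In corridor $j$, put $\Delta_i=V^\star_{i+1}-V^\star_{i-1}$. By (1), the optimal output at $i$ is $x_j-\gamma\Delta_iu_j/\tau$, and
$$V^\star_i=\frac\gamma2\big(V^\star_{i+1}+V^\star_{i-1}\big)-\tau D_{\Phi^*}\big(x_j-\gamma\Delta_iu_j/\tau,\ x_j\big).$$
The subtracted term is at most $|\Delta_i|/4$, by (1) and the scaling of $u_j$. It is also at most $C\Delta_i^2/\tau$, by (4).

Take any limit point of $V^\star$ as $\gamma\to1$, and let $g_i$ be its increment from $i$ to $i+1$. Then
$$|g_i-g_{i-1}|\le\min\Big\{\frac{|g_i+g_{i-1}|}2,\ \frac{2C(g_i+g_{i-1})^2}\tau\Big\}.$$
By the first bound, either all increments in the corridor vanish, or they have a common sign and consecutive ratios in $[\frac13,3]$. In the latter case, the second bound gives $|1/g_i-1/g_{i-1}|\le C'/\tau$. With $g_{\max}=\max_i|g_i|$, it follows that
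$$1\ge\sum_i|g_i|\ge\sum_{l=0}^{n-1}\frac1{1/g_{\max}+C'l/\tau}.$$
Since the harmonic series diverges, $g_{\max}\to0$ as $n\to\infty$, uniformly over limit points. So for large $n$, and then for $\gamma$ close to one, the optimal outputs are close to $x_j$ and lie in $F$. ∎

## Appendix D. Analysis of Gradient Steps

**Lemma D.1.** *Fix $m$, an MDP with all states reachable, and a bound on the first two derivatives of the actor within distance one of $\theta$. Suppose that $f=f^\theta\in F^{\mathcal S}$, that the critic is exact, and that $\nu$ is as in (A2). Put $r=r(f)$ and*
$$e_j=(I-JJ^*)^jr,\qquad X(\theta)=-\sum_{j=0}^{m-1}J^*e_j .$$
*For small $\eta$, $m$ gradient steps from $\theta$ end at $\theta+\eta X(\theta)+O(\eta^2|r|_f^2)$. The loss goes from $\frac12\eta^2|r|_f^2$ to $\frac12\eta^2|e_m|_f^2$, both up to $O(\eta^3|r|_f^3)$.*

*Proof.* The weights $\nu_s$ are bounded below, so the norms $|\cdot|_f$ are uniformly equivalent to the Euclidean norm. Consider a displacement $\Delta=O(\eta|r|_f)$ of the parameter. The output minus the target is then $J\Delta+\eta r+O(\eta^2|r|_f^2)$, and the Jacobian is $J+O(\eta|r|_f)$. By Taylor expansion of $\ell$, the loss and its gradient are
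$$\tfrac12|J\Delta+\eta r|_f^2+O(\eta^3|r|_f^3)\qquad\text{and}\qquad J^*(J\Delta+\eta r)+O(\eta^2|r|_f^2).$$
By induction, after $j$ steps we have $\Delta=-\eta\sum_{i<j}J^*e_i+O(\eta^2|r|_f^2)$ and $J\Delta+\eta r=\eta e_j+O(\eta^2|r|_f^2)$. ∎

Both counterexamples have parameters $\theta=(t,z)\in\mathbb R\times E^{\mathcal S}$ and start in a tube $\Theta_0=\{|z|<z_0\}$. We write $X=(X_t,X_z)$.

**Lemma D.2.** *Consider the MDP and training distributions of Lemma C.1. Suppose that the actor is smooth and periodic in $t$, and that its outputs lie in $F$ on the closed tube. Suppose also that $X_t>0$ there, and that $\langle z,X_z\rangle<0$ for $z_0/2\le|z|\le z_0$. Then, for small $\eta$, every run started in $\Theta_0$ stays in $\Theta_0$, satisfies (A2) and (A3), and has $t^{(k)}\to\infty$.*

*Proof.* The closed tube is compact modulo the period, so the strict inequalities and the estimates of Lemma D.1 are uniform. For small $\eta$, each iteration therefore increases $t$ by at least a constant times $\eta$. It decreases $|z|$ if $|z|\ge z_0/2$, and it always changes $|z|$ by less than $z_0/2$. Finally, $d^f$ is bounded below on $F^{\mathcal S}$, so $\vartheta$ is finite. ∎

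### D.1 Proof of Theorem 4.3

Take the MDP and the curve of Lemma C.1. By (6), $\varphi'$ never vanishes, so we may reparametrize the curve to have $|\varphi'(t)|_{\varphi(t)}=1$. Define the actor
$$f^{(t,z)}=\varphi\big(t-\tfrac12|z|^2\big)+\varepsilon z .$$
The map $(t,z)\mapsto(t-\frac12|z|^2,z)$ is a diffeomorphism. Hence, for $\varepsilon>0$, the actor maps onto $E^{\mathcal S}$ and its Jacobian is surjective everywhere.

First consider $\varepsilon=0$. Then
$$J^*e=\langle\varphi',e\rangle_f\,(1,-z),\qquad JJ^*e=(1+|z|^2)\langle\varphi',e\rangle_f\,\varphi' .$$
Thus $\langle\varphi',e_j\rangle_f=(-|z|^2)^j\langle\varphi',r\rangle_f$, while the component of $e_j$ orthogonal to $\varphi'$ does not depend on $j$. It follows that
$$X=-\langle\varphi',r\rangle_f\sum_{j=0}^{m-1}(-|z|^2)^j\;(1,-z),\qquad|e_m|_f^2=|r|_f^2-(1-|z|^{4m})\langle\varphi',r\rangle_f^2 .$$
By (6), there is $z_0\in(0,1)$ such that, on the closed tube, $X$ is a positive multiple of $(1,-z)$ and $|e_m|_f^2<(1-\delta)|r|_f^2$. The outputs lie in $\operatorname{int}F$, and the suboptimality exceeds $c_{\max}/5$.

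The hypotheses of Lemma D.2, the bound on $e_m$ and the bound on suboptimality are strict, and the closed tube is compact modulo the period. They therefore persist for a small $\varepsilon>0$, which we fix. For small $\eta$, Lemma D.2 keeps the run in the tube, where it follows the loop forever. Lemma D.1 then gives $L_k(f^{(k+1)})\le(1-\delta)L_k(f^{(k)})$ for every $k$. ∎

### D.2 Proof of Theorem 4.5

Put $\sigma=(\chi-1)/(\chi+1)$, so that the permitted eigenvalues of $JJ^*$ form the interval $[1-\sigma,1+\sigma]$. Note that $\sqrt{1-\delta^\star}=2\sqrt\kappa/(1+\kappa)$. The inequality $\sigma<\sqrt{1-\delta^\star}$ is equivalent to $\chi(\sqrt\kappa-1)^2<(\sqrt\kappa+1)^2$, and hence to $(\sqrt\chi-1)(\sqrt\kappa-1)<2$. The same holds with the inequalities reversed.

**(a)** We have $|e_m|_f\le\sigma^m|r|_f$. By Lemma D.1, (A1) holds with zero errors and $\delta=1-\sigma^{2m}-O(\eta)$. For small $\eta$, this exceeds $\delta^\star$ by a fixed margin, so Theorem 4.1 applies.

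**(b)** Apply Lemma C.1 with $\delta=1-\sigma^2<\delta^\star$.

***Step 1: a well-conditioned operator along the loop.*** At $f=\varphi(t)$, we use the inner product (2) for all lengths, projections and adjoints. By (6), the projection of $r$ onto the tangent line is a negative multiple of $\varphi'$, at distance less than $\sigma|r|_f$ from $r$. Multiply this projection by a constant slightly smaller than one, and call the result $v$. Then $e=v-r$ satisfies $|e|_f<\sigma|r|_f$ and $\langle e,r\rangle_f<0$ for all $t$.

Let $O$ be the reflection that exchanges the distinct unit vectors $r/|r|_f$ and $e/|e|_f$, and set
$$A=I+\frac{|e|_f}{|r|_f}\,O .$$
This operator is self-adjoint, has its eigenvalues in $(1-\sigma,1+\sigma)$, and satisfies $Ar=v$.

Let $\Pi$ be the orthogonal projection onto the complement of $A^{1/2}r$. Let $\mathbb G$ be the matrix of the inner product (2), so that $\mathbb G^{-1/2}$ is an isometry from the Euclidean norm to $|\cdot|_f$. Put $B=A^{1/2}\Pi\,\mathbb G^{-1/2}$. Then $B$ is smooth and periodic in $t$, and
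$$B^*r=0,\qquad BB^*=A-\frac{\langle v,\cdot\rangle_f}{\langle r,v\rangle_f}\,v .$$
Reparametrize the loop, keeping its orientation, so that $\varphi'=-v/\sqrt{\langle r,v\rangle_f}$.

***Step 2: the actor.*** For a constant $\Gamma>0$, define
$$f^{(t,z)}=\varphi(\tilde t)+B(\tilde t)z,\qquad\tilde t=t-\tfrac\Gamma2|z|^2 .$$
At $z=0$, we have $JJ^*=\langle\varphi',\cdot\rangle_f\,\varphi'+BB^*=A$. Since $m=1$, we have $X=-J^*r$, which gives
$$X_t=-\langle\varphi'+B'z,\ r\rangle_f,\qquad\langle z,X_z\rangle=-\Gamma X_t|z|^2-\langle Bz,r\rangle_f .$$

As functions of $(\tilde t,z)$, neither $X_t$ nor $\langle Bz,r\rangle_f$ depends on $\Gamma$. For small $|z|$, the first is bounded below by a positive constant. The second is $O(|z|^2)$, because $B^*r=0$ at $z=0$. Fix $\Gamma$ large enough that $\langle z,X_z\rangle\le-|z|^2$ for small $|z|$.

Now take $z_0$ so small that, on the closed tube, these bounds hold, the eigenvalues of $JJ^*$ lie in $[1-\sigma,1+\sigma]$, the outputs lie in $F$, and the suboptimality exceeds $c_{\max}/5$. By periodicity, the first two derivatives of the actor are bounded within distance one of the tube. Lemma D.2 completes the proof. ∎
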